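# Joint source-channel coding with side information is dual to channel coding at zero error, but not at finite error exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Source coding with decoder side information is dual to coding for the channel that produces the side information. We ask whether this duality survives when the source is sent over a noisy channel, so that the dual problem is coding for the two channels in parallel. For discrete memoryless sources and channels it does at zero error. We express the least number of channel uses per source letter through fixed-composition Shannon capacities of parallel channels. This holds for any finite number of receivers, each with its own side information and a channel of positive zero-error capacity. For one receiver, it gives a formula over the asymptotic spectrum of graphs and a necessary and sufficient condition for separate coding to be optimal. At finite error exponents the duality is false. For every $\eta>0$ we construct a uniform source with side information, and an erasure channel, whose optimal exponent is at most $\frac12+\eta$ times the reliability function of the parallel channel.

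## I. Introduction

Ahlswede and Dueck [1] showed that compressing a source $A$ for a decoder who knows $B$ is essentially the problem of coding for the channel $P_{B|A}$. Their argument converts codes into codes, so it applies even at rates where the optimal error exponents are unknown. Its zero-error counterpart is due to Marton [2].

Chang [3] asked what happens when the two dual problems are combined, that is, when the source must cross a noisy channel $W$. He bounded the error exponent from both sides. For symmetric channels, his bounds agree when the optimizing rate exceeds the critical rate.

There is a natural candidate for an answer at all rates. An encoder $f$ defines codewords $(a^n,f(a^n))$ for the parallel channel $P_{B|A}\otimes W$, so a source-channel code is a *systematic* code for that channel [4]. Chang's bounds have the form of its random coding and sphere packing exponents. If systematic codes were as good as arbitrary codes, the whole problem would reduce to channel coding.

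We prove that this reduction holds at zero error and can fail at finite exponents.

Zero-error source-channel coding was studied by Nayak, Tuncel and Rose [5]. They proved a converse based on the Lovász number, showed that separate coding can be suboptimal by an unbounded factor, and gave conditions under which it is optimal. Entanglement-assisted versions appear in [6], [7]. Additivity of the two separate problems is studied in [8]. To our knowledge, the optimal joint rate had not been characterized.

Theorem 1 characterizes it for broadcast channels as well, giving a zero-error counterpart of Tuncel's theorem [9]. Its special cases include Simonyi's theorem on source coding for several decoders [10] and the Gargano–Körner–Vaccaro theorem for undirected graphs [11]. The formula is not single-letter, since it contains the Shannon capacity of a graph as a special case.

Theorem 2 shows that at finite exponents the systematic constraint can cost a factor arbitrarily close to two.

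Section II gives the model and the classical results we use. Section III explains the code for one receiver. Section IV states the zero-error theorem and its consequences, and Section V treats finite exponents. The proofs are in the Appendix.

## II. Review of source-channel coding and zero-error capacity

Alphabets are finite, and $\log$ is to base 2.

### A. System model

The tuples $(A,B_1,\dots,B_K)$ are i.i.d., and $A$ has full support on $\mathcal A$. A memoryless broadcast channel has input alphabet $\mathcal X$ and marginals $W_1,\dots,W_K$. An $(n,n')$-code has an encoder $f:\mathcal A^n\to\mathcal X^{n'}$. Receiver $k$ estimates $A^n$ from $B_k^n$ and its own channel outputs. Let
$$\kappa^*=\inf\{n'/n:\text{ some }(n,n')\text{-code has zero error probability at every receiver}\}.$$

For $K=1$ we drop the index $k$. Let $p_e(n,n')$ be the least error probability, and put
$$E(\kappa)=\liminf_{n\to\infty}-\tfrac1n\log p_e(n,\lfloor\kappa n\rfloor).$$
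The exponent studied in [3] is $E=E(1)$.

Two source letters are adjacent in the graph $G_k$ if some value of $B_k$ is possible with both. Two channel inputs are adjacent in $N_k$ if some output of $W_k$ is possible from both. Write $\boxtimes$ for the strong product and $G^n$ for the strong power. An encoder permits zero error exactly when $\{(a^n,f(a^n))\}$ is independent in $G_k^n\boxtimes N_k^{n'}$ for every $k$.

For the zero-error results we assume that no $N_k$ is complete. This excludes only trivial cases. If $N_k$ is complete, then either $G_k$ has an edge and $\kappa^*=\infty$, or receiver $k$ already knows the source.

Under this assumption, one bit can be delivered to all receivers without error in $K$ channel uses, one for each receiver. We call this the *slow code*.

### B. The asymptotic spectrum

Let $\alpha$ be the independence number and $\Theta(G)=\lim_n\alpha(G^n)^{1/n}$ the Shannon capacity. Write $G\le G'$ if some vertex map sends distinct nonadjacent vertices of $G$ to distinct nonadjacent vertices of $G'$.

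The *asymptotic spectrum* $\mathcal F$ consists of the nonnegative graph parameters that are monotone under $\le$, additive under disjoint union, multiplicative under $\boxtimes$, and equal to 1 on a single vertex. It is compact under pointwise convergence and contains the Lovász number $\vartheta$. Zuiddam [12] proved that
$$\Theta(G)=\min_{F\in\mathcal F}F(G).\tag{1}$$

The spectrum also governs comparisons between strong powers of two graphs. That does not determine $\kappa^*$: a zero-error code is a relation $\overline{G^n}\le N^{n'}$, whose left side is the complement of a strong power.

### C. The parallel channel with fixed compositions

For a vector $p$ of letter counts, let $T_p$ be the set of sequences with these counts and $|p|$ their length. Let $G[p]$ be the subgraph of $G^{|p|}$ induced on $T_p$, and put
$$\Gamma_k(p,s)=G_k[p]\boxtimes N_k[s].$$
For distributions $Q$ on $\mathcal A$ and $S$ on $\mathcal X$, and for $\kappa\ge0$, define
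$$C_k(Q,S,\kappa)=\lim_{n\to\infty}\tfrac1n\log\alpha\big(\Gamma_k(\lfloor nQ\rfloor,\lfloor n\kappa S\rfloor)\big),\qquad F_G(Q)=\lim_{n\to\infty}\tfrac1n\log F\big(G[\lfloor nQ\rfloor]\big).$$
Both limits exist and are continuous by Lemma 2 of Appendix A.

The first is the zero-error capacity, within given types in the sense of [13], of the parallel channel seen by receiver $k$. Its codes need not be systematic, and they need not work for any other receiver. The second is Vrana's probabilistic refinement of $F$ [14].

## III. A zero-error code for one receiver

As a warm-up, let $K=1$ and let the source blocks $a_1,\dots,a_m$ all lie in $T_p$. Suppose $\Gamma(p,s)$ has an independent set somewhat larger than $T_p$. This set may use very few distinct first components, so it need not resemble a systematic code.

Its permuted copies nevertheless give a proper coloring of $\Gamma(p,s)$ with at most $|T_s|$ colors. We can therefore use channel words as the names of the colors:
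$$\chi:T_p\times T_s\to T_s.$$

The encoder fixes $x_m$ and works backward, setting $x_{i-1}=\chi(a_i,x_i)$. It sends $x_1,\dots,x_m$ directly and describes $x_0$ with the slow code.

The decoder works forward. Once it knows $x_{i-1}$, it knows the color of $(a_i,x_i)$. The pairs consistent with its observations of block $i$ form a clique, so the color identifies the true pair. The cost of $x_0$ is negligible for large $m$.

For several receivers we replace the line of blocks by a $K$-dimensional array, which each receiver reads in its own direction. The idea of reading a sequence of blocks in different directions for different graphs goes back to [11]. The new point is that the encoder can be given a direction too, and this makes the code systematic.

## IV. Zero-error joint source-channel coding with decoder side information

**Theorem 1 (zero-error duality).** Suppose no $N_k$ is complete. Then $\kappa^*$ is the least $\kappa\ge0$ such that
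$$\max_S\ \min_{1\le k\le K}\ C_k(Q,S,\kappa)\ \ge\ H(Q)\qquad\text{for every distribution }Q\text{ on }\mathcal A.\tag{2}$$
For $K=1$, the exponent $E(\kappa)$ is infinite for $\kappa>\kappa^*$ and finite for $\kappa<\kappa^*$.

*Proof.* The converse is a counting argument, and the code is the array described above. See Appendix B. □

The receivers thus constrain one another only through the common channel composition $S$. Two special cases are known:

- For a noiseless binary channel, $\kappa^*$ is the largest of the rates needed by the individual receivers [10].
- For a binary source without side information, $1/\kappa^*$ is the compound zero-error capacity, and (2) gives the max-min formula of [11].

### A. A formula over the asymptotic spectrum

**Corollary 1.** Condition (2) holds if and only if for every $Q$ there is an $S$ such that
$$H(Q)-F_{G_k}(Q)\le\kappa F_{N_k}(S)\qquad\text{for all }k\text{ and all }F\in\mathcal F.$$

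Tuncel's condition for vanishing error probability compares $H(A|B_k)$ with $\kappa I(S,W_k)$ [9]. At zero error, each mutual information is replaced by a spectral point, and the comparison must hold for all spectral points and all source types.

### B. When is separate coding optimal?

Let $K=1$. The Witsenhausen rate [15] of the source is the value of $\kappa^*$ for a noiseless binary channel. Separate coding requires $\kappa_{\rm sep}$ channel uses per letter, where $\kappa_{\rm sep}$ is that rate divided by $\log\Theta(N)$. Define
$$R_F(G)=\max_Q\{H(Q)-F_G(Q)\}.$$

**Corollary 2.** Let $K=1$ and suppose $N$ is not complete. Then
$$\kappa^*=\max_{F\in\mathcal F}\frac{R_F(G)}{\log F(N)},\qquad \kappa_{\rm sep}=\frac{\max_{F\in\mathcal F}R_F(G)}{\min_{F\in\mathcal F}\log F(N)}.\tag{3}$$
Separate coding is optimal if and only if some spectral point both maximizes $R_F(G)$ and minimizes $F(N)$.

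If $G$ is vertex-transitive, then $R_F(G)=\log(|\mathcal A|/F(G))$ and
$$\kappa^*\le1\iff\Theta(G\boxtimes N)\ge|\mathcal A|.\tag{4}$$

*Proof.* Both corollaries are proved in Appendix C. □

### C. An example

Let $G_0$ be the complement of the Schläfli graph. It is vertex-transitive on 27 vertices, with $\alpha(G_0)=6$, $\vartheta(G_0)=9$, $\vartheta(\overline{G_0})=3$ and $\Theta(G_0)\le7$ [16].

Let $G$ consist of $t$ copies of $G_0$, with all edges between different copies. Obtain $N$ from $\overline{G_0}$ by replacing each vertex $a$ with $t$ nonadjacent twins $(a,j)$. Then $G\le G_0\le G$ and $\vartheta(N)\le3t$.

The pairs $(a,(a,j))$, with $a$ in the first copy of $G_0$, form an independent set of size $27t$ in $G\boxtimes N$. Hence $\kappa^*\le1$ by (4). Taking $F=\vartheta$ in (3) gives the reverse inequality, so
$$\kappa^*=1,\qquad \kappa_{\rm sep}\ge\frac{\log(27t/7)}{\log(3t)}>1.$$

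For large $t$, no letter-by-letter code attains this rate. Such a code would be a homomorphism $G\to\overline N$. But $G$ has chromatic number at least $5t$, while that of $\overline N$ is the $t$-fold chromatic number of $G_0$, which is $(27/6+o(1))t$.

## V. The duality fails at finite error exponents

Let $K=1$, $\kappa=1$, and let $A$ be uniform. Let $E_\parallel$ be the optimal error exponent for codes with $|\mathcal A|^n$ words on $n$ uses of $P_{B|A}\otimes W$. Let $E_{\rm sep}$ be the optimal exponent of a Slepian–Wolf code followed by a channel code, decoded separately. Then
$$E_{\rm sep}\le E\le E_\parallel.$$

The code of Section III does not show that $E=E_\parallel$. It uses many blocks, and atypical noise in a single block can destroy it. The next theorem shows that no other code closes the gap in general.

**Theorem 2.** For every $\eta>0$ there are a source $P_{AB}$ with $A$ uniform and an erasure channel $W$ such that all three exponents are positive and finite, and
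$$E\le(\tfrac12+\eta)E_\parallel,\qquad E\le(1+\eta)E_{\rm sep}.$$
This remains true if the codes defining $E_\parallel$ must have first components of one common, asymptotically uniform type.

*Proof.* We describe the example here and analyze it in Appendix D. Its parameters are positive integers $\gamma<L$, $D$ and $q\ge2$, and a real $\Lambda\ge1$.

- A source letter is a uniform pair $(c,d)\in\mathbb Z_{q^\gamma}\times\mathbb Z_{q^D}$.
- The side information is an erasure with probability $2^{-D\Lambda}$. Otherwise it is a table $b:\mathbb Z_{q^\gamma}\to\mathbb Z_{q^D}$, uniform subject to $b(c)=d$.
- The channel has $q^L$ inputs and erasure probability $2^{-L\Lambda}$.

The table reveals $d$ to a decoder who knows $c$. A code for the parallel channel can hold $c$ fixed, and it attains an exponent of about $\Lambda(L-\gamma)$. A source-channel code must accept every $c$. For suitably large $D$, $q$ and $\Lambda$, we show that its exponent cannot appreciably exceed $\Lambda(L-\sqrt{\gamma L})$. The ratio of these two values tends to $\frac12$ as $\gamma/L\to1$. □

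## VI. Conclusions

At zero error, combining source coding with side information and channel coding gives another channel coding problem. This locates the threshold at which Chang's exponent becomes infinite, and it yields a criterion for the optimality of separate coding.

At finite exponents, the combined problem can be strictly harder than coding for the parallel channel. Our example uses large alphabets and very small erasure probabilities. We do not determine the exponent in general, and we do not know whether $E/E_\parallel$ can be arbitrarily small for sources with a transitive symmetry like that of the example.

## Appendix

### A. Two lemmas on type graphs

Write $|\Gamma|$ for the number of vertices of $\Gamma$. The first lemma is the standard covering argument, as in [1].

**Lemma 1.** If $\Gamma'$ is vertex-transitive and $U$ is a nonempty vertex set, then at most $(|\Gamma'|/|U|)(1+\ln|\Gamma'|)$ images of $U$ under automorphisms cover $\Gamma'$.

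*Proof.* Take $j=\lfloor(|\Gamma'|/|U|)\ln|\Gamma'|\rfloor+1$ independent uniform automorphisms. The expected number of uncovered vertices is at most $|\Gamma'|e^{-j|U|/|\Gamma'|}<1$. □

Let $\beta$ be $\alpha$ or a member of $\mathcal F$. In either case $\beta$ is monotone, additive and supermultiplicative. A graph covered by $j$ induced copies of $\Gamma$ is $\le$ their disjoint union. So for every nonempty induced subgraph $\Gamma$ of a vertex-transitive graph $\Gamma'$,
$$\beta(\Gamma)\le\beta(\Gamma')\le\beta(\Gamma)\frac{|\Gamma'|}{|\Gamma|}(1+\ln|\Gamma'|).\tag{5}$$

Fix a receiver and write $\Gamma(v)=\Gamma_k(p,s)$ for $v=(p,s)$. Coordinate permutations make $\Gamma(v)$ vertex-transitive. Concatenation embeds $\Gamma(v)\boxtimes\Gamma(v')$ as an induced subgraph of $\Gamma(v+v')$.

**Lemma 2.** The functions $\phi_n(v)=\frac1n\log\beta(\Gamma(\lfloor nv\rfloor))$ converge uniformly on bounded sets of nonnegative real vectors. On each such set, the limit has a modulus of continuity that does not depend on $\beta$.

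*Proof.* On integer vectors, $\log\beta(\Gamma(\cdot))$ is superadditive, nondecreasing and at most linear. Fekete's lemma and monotonicity give convergence at every rational $v$.

For arbitrary $v$ and $v'$, both $\phi_n(v)$ and $\phi_n(v')$ lie between $\phi_n(v\wedge v')$ and $\phi_n(v\vee v')$. By the usual estimates for type classes, $\frac1n\log|\Gamma(\lfloor nv\rfloor)|$ converges uniformly on bounded sets to a continuous function. Thus (5) gives
$$|\phi_n(v)-\phi_n(v')|\le\omega(\|v-v'\|)+o(1),$$
where $\omega(\delta)\to0$ as $\delta\to0$, and both terms are uniform in $\beta$ and on the bounded set. Approximation by a finite rational net proves both claims. □

### B. Proof of Theorem 1

By Lemma 2 and compactness, the set of $\kappa$ satisfying (2) is closed. The slow code shows that zero-error codes exist.

#### 1) Lower bound on $\kappa^*$

Take a zero-error $(n,n')$-code and put $\kappa=n'/n$. Using it $j$ times gives a zero-error $(jn,jn')$-code. Given $Q$, choose count vectors $p_j$ with $|p_j|=jn$ and $p_j/(jn)\to Q$.

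At least a fraction $(jn'+1)^{-|\mathcal X|}$ of $T_{p_j}$ is mapped into a single class $T_{s_j}$. The corresponding pairs of source word and channel word are independent in every $\Gamma_k(p_j,s_j)$.

Pass to a subsequence on which $s_j/(jn)\to\kappa S$ for some distribution $S$. Lemma 2 gives $C_k(Q,S,\kappa)\ge H(Q)$ for all $k$. Hence $\kappa$ satisfies (2).

#### 2) Upper bound on $\kappa^*$

Suppose $\kappa$ satisfies (2), and fix $\epsilon>0$.

*Colorings.* By uniform convergence, the following holds for all large $n$. For every $p$ with $|p|=n$ there is an $s$ with $|s|\le\kappa n$ such that
$$\alpha(\Gamma_k(p,s))\ge2^{-\epsilon n}|T_p|\qquad\text{for all }k.$$
Put $r=\lceil2\epsilon n\rceil$ and $M=2^r|T_s|$. For large $n$, Lemma 1 gives a proper coloring
$$\chi_k:T_p\times T_s\to\mathbb Z_M$$
of each $\Gamma_k(p,s)$. Fix a bijection between $\mathbb Z_M$ and $T_s\times\{0,1\}^r$.

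*Encoding one array.* Let $I=\{1,\dots,m\}^K$, and suppose we are given source blocks $a_v\in T_p$ for $v\in I$. Let $e_1,\dots,e_K$ be the unit vectors and put
$$\partial=\{v\notin I:\ v+e_k\in I\text{ for some }k\},\qquad|\partial|=Km^{K-1}.$$
For $v\in I\cup\partial$, define $w_v=(x_v,z_v)\in T_s\times\{0,1\}^r$ by
$$w_v=\sum_{k:\ v+e_k\in I}\chi_k(a_{v+e_k},x_{v+e_k})\pmod M.\tag{6}$$
An empty sum is zero. The encoder computes these values in decreasing order of $v_1+\dots+v_K$.

It sends $x_v$ directly for each $v\in I$. With the slow code, it sends $z_v$ for $v\in I$ and $w_v$ for $v\in\partial$.

*Decoding.* Receiver $k$ recovers $(a_u,x_u)$ for $u\in I$ by induction on $u_k$. Put $v=u-e_k$.

The receiver knows $w_v$: either $v\in\partial$, or $x_v$ has been decoded and $z_v$ came by the slow code. For $j\ne k$, the point $v+e_j$ has $k$th coordinate $u_k-1$. If it lies in $I$, it has already been decoded.

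Thus (6) determines $\chi_k(a_u,x_u)$. Any two distinct pairs consistent with the receiver's observations of block $u$ are adjacent in $\Gamma_k(p,s)$, and so have different colors. The pair $(a_u,x_u)$ is therefore determined.

*Arbitrary source sequences.* Split a sequence of length $Jn$ into $J$ blocks. First send the type of every block with the slow code. This tells the receivers the layout of the remaining transmission.

Group blocks of equal type into arrays and encode each array as above. Fewer than $m^K$ blocks of each type are left over, and these are sent verbatim with the slow code. After padding to a fixed length, the number of channel uses per source letter is at most
$$\kappa+\frac{Kr}{n}+\frac{K^2\lceil\kappa n\log|\mathcal X|+r\rceil}{mn}+\frac{K\lceil|\mathcal A|\log(n+1)\rceil}{n}+\frac{K(n+1)^{|\mathcal A|}m^K\lceil n\log|\mathcal A|\rceil}{Jn}.$$
Let $J\to\infty$, then $m\to\infty$, then $n\to\infty$, and finally $\epsilon\to0$. This gives $\kappa^*\le\kappa$.

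#### 3) The exponent

If $\kappa>\kappa^*$, concatenating and padding a zero-error code of ratio below $\kappa$ gives zero error for all large $n$. If $\kappa<\kappa^*$, every code errs on some outcome of positive probability. Each such outcome has probability at least $2^{-O(n)}$, so $E(\kappa)<\infty$. ∎

### C. Proofs of the corollaries

#### 1) Corollary 1

It suffices to prove, for each receiver, that
$$C(Q,S,\kappa)=\min_{F\in\mathcal F}\{F_G(Q)+\kappa F_N(S)\}.\tag{7}$$
First suppose $v=(p,s)=(nQ,n\kappa S)$ is an integer vector. Put
$$\lambda=|\mathcal A|\log(|p|+1)+|\mathcal X|\log(|s|+1).$$
The graph $\Gamma(v)^j$ is an induced subgraph of $\Gamma(jv)$, and $|\Gamma(jv)|\le2^{j\lambda}|\Gamma(v)|^j$. Apply (5), take logarithms, divide by $j$ and let $j\to\infty$. For $\beta=\alpha$ and $\beta=F$ this gives
$$0\le nC(Q,S,\kappa)-\log\Theta(\Gamma(v))\le\lambda,$$
$$0\le n\big(F_G(Q)+\kappa F_N(S)\big)-\log F(\Gamma(v))\le\lambda.\tag{8}$$

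With $s=0$, (8) shows that for rational $Q$ the map $F\mapsto F_G(Q)$ is a uniform limit of continuous functions on $\mathcal F$. By Lemma 2, $F_G(Q)$ is then jointly continuous in $(F,Q)$. The same holds for $F_N(S)$. All extrema over $\mathcal F$ below are therefore attained.

By (1), the two sides of (7) differ by at most $\lambda/n$. Replacing $n$ by large multiples proves (7) for rational data. Continuity gives the general case. □

#### 2) Corollary 2

We first show that
$$\max_SC(Q,S,\kappa)=\min_{F\in\mathcal F}\{F_G(Q)+\kappa\log F(N)\}.\tag{9}$$
The inequality $\le$ follows from (7) and $F_N(S)\le\log F(N)$.

For the reverse inequality, let $p=nQ$ and $n'=n\kappa$ be integral. In any independent set of $(G[p]\boxtimes N^{n'})^j$, at least a fraction $(jn'+1)^{-|\mathcal X|}$ of the words share one channel type. Lemma 2, followed by (1) and (8), therefore gives
$$n\max_SC(Q,S,\kappa)\ge\log\Theta(G[p]\boxtimes N^{n'})\ge n\min_F\{F_G(Q)+\kappa\log F(N)\}-O(\log n).$$
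Taking multiples of $n$ and using continuity proves (9).

Condition (2) now says that $R_F(G)\le\kappa\log F(N)$ for all $F$. Since $R_F(G)\ge0$ and $F(N)\ge2$, the first formula in (3) follows.

A noiseless binary channel has $F(N)=2$ for every $F$, so the Witsenhausen rate is $\max_FR_F(G)$. Together with (1), this gives the second formula. The criterion for equality follows by comparing the two.

If $G$ is vertex-transitive, apply (5) to $G[p]\subseteq G^n$. It gives
$$H(Q)-F_G(Q)\le\log(|\mathcal A|/F(G)).$$
Uniform $Q$ gives equality, because $F_G(Q)\le\log F(G)$. Thus $\kappa^*\le1$ exactly when $F(G)F(N)\ge|\mathcal A|$ for all $F$. By (1), this is (4). □

### D. Proof of Theorem 2

For source words $a=(c_i,d_i)_{i\le n}$ and $a'=(c'_i,d'_i)_{i\le n}$, let
$$g(a,a')=|\{i:\ c_i=c'_i,\ d_i\ne d'_i\}|.$$
These are the positions at which no table is consistent with both words. For an encoder $f$, define
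$$\operatorname{dist}_f(a,a')=D\,g(a,a')+L\,d_H(f(a),f(a')),$$
where $d_H$ is Hamming distance.

#### 1) Random projections of a code

The following is a tail version of the entropy inequalities of Han and Shearer.

**Lemma 3.** Let $|\mathcal X|=q^L$, and let $x$ be uniform on a set $\mathcal K\subseteq\mathcal X^n$ with $|\mathcal K|\ge q^{\Delta n}$. Independently of $x$, form $U\subseteq\{1,\dots,n\}$ by including each position independently with probability $\nu$. Let $\pi(x,U)$ be the fraction of $\mathcal K$ that agrees with $x$ on $U$. Then for every $\epsilon>0$,
$$\Pr\big[\pi(x,U)>q^{-(\nu\Delta-3\epsilon)n}\big]\le(2^n+1)q^{-\epsilon n}+e^{-2\epsilon^2n/L^2}.$$

*Proof.* Let $\mu$ be the law of $x$, and put $\iota_l=-\log_q\mu(x_l|x^{l-1})$. Then $\sum_l\iota_l\ge\Delta n$.

Given $x^{l-1}$, the mean of $q^{(\iota_l-L)^+}$ is at most $\sum_{y\in\mathcal X}\max\{\mu(y|x^{l-1}),q^{-L}\}\le2$. By Markov's inequality,
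$$\sum_l\min(\iota_l,L)\ge(\Delta-\epsilon)n$$
except with probability at most $2^nq^{-\epsilon n}$. For each such $x$, Hoeffding's inequality gives
$$\sum_{l\in U}\iota_l\ge(\nu\Delta-2\epsilon)n$$
except with probability at most $e^{-2\epsilon^2n/L^2}$.

Finally, for fixed $U$,
$$\mathbb E\Big[\pi(x,U)\,q^{\sum_{l\in U}\iota_l}\Big]=\sum_{x\in\mathcal K}\mu(x_U)\prod_{l\notin U}\mu(x_l|x^{l-1})\le1.$$
To see the inequality, fix $x_U$ and sum over the other coordinates from last to first. Hence $\pi(x,U)\le q^{\epsilon n-\sum_{l\in U}\iota_l}$ except with probability at most $q^{-\epsilon n}$. The three estimates together prove the lemma. □

#### 2) Every encoder has a close pair

**Lemma 4.** Let $L-\sqrt{\gamma L}<\Delta<L$. There are $D$ and $q_0$ such that, for every $q\ge q_0$ and all large $n$, every $f:\mathcal A^n\to\mathcal X^n$ has a pair $a\ne a'$ with $\operatorname{dist}_f(a,a')\le\Delta n$.

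*Proof.* Put $u=1-\Delta/L$. The hypothesis gives $\gamma>u^2L$. Choose $0<\epsilon\le\Delta/(2L)$ with
$$(3L+5)\epsilon<\gamma-u^2L.\tag{10}$$
Let $h$ be the binary entropy in nats. Choose $D\ge2\Delta$ so large that
$$h(\Delta/D)\le\epsilon^2/L^2,\qquad\gamma\Delta/D\le\epsilon.$$
Put $\delta=\epsilon/D$, and require $q^\epsilon\ge\max\{8,2/\delta\}$. Suppose, for a contradiction, that all distances exceed $\Delta n$.

*Step 1: changing a few source letters usually changes the observed channel letters.* Let $m=\lfloor\Delta n/D\rfloor$. For a set $Z$ of $m$ positions, the *$Z$-cube* of $a$ consists of the words that agree with $a$ outside $Z$.

Two words in a cube have $Dg\le\Delta n$, so $f$ is injective on every cube. A cube has $q^{(\gamma+D)m}$ elements, which is at least $q^{\Delta n}$ for large $n$.

Given a set $U$ of channel positions, call $a$ *good* if, for every $Z$, at most a fraction
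$$q^{-(u\Delta-3\epsilon)n}\tag{11}$$
of the words $a'$ in its $Z$-cube satisfy $f(a')_U=f(a)_U$.

Choose $a$ uniformly, and choose $U$ as in Lemma 3 with $\nu=u+2\epsilon\le1$. There are at most $e^{\epsilon^2n/L^2}$ sets $Z$. For each one, condition on the letters outside $Z$ and apply Lemma 3 to the image of the cube. The union bound shows that $a$ is good with probability tending to one.

We can therefore fix $U$ with
$$(u+\epsilon)n\le|U|\le(u+3\epsilon)n$$
such that at least half of all source words are good. Among the good words, there is a set $J_0$ on which $f(a)_U$ is constant and
$$|J_0|\ge\tfrac12\,q^{(\gamma+D)n-L(u+3\epsilon)n}.$$

*Step 2: $J_0$ has a large intersection with some cube.* Distinct words of $J_0$ satisfy
$$L\,d_H(f(a),f(a'))\le L(n-|U|)\le(\Delta-\epsilon L)n.$$
Consequently $g(a,a')>\delta n$.

We freeze source positions one at a time. Suppose $J_t\subseteq J_0$ is nonempty and constant on $t<n$ frozen positions. Choose a reference word in $J_t$. Every other word has the same $c$-component as the reference, but a different $d$-component, at more than $\delta n$ positions. None of these positions is frozen.

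By averaging, there is an unfrozen position $i$ at which at least a fraction $\delta$ of $J_t$ has the reference value of $c_i$. This also holds trivially if $|J_t|=1$. Keep those words, and among them keep the ones with the most common $d_i$. This freezes position $i$ and gives
$$|J_{t+1}|\ge\delta q^{-D}|J_t|.$$

After $n-m$ steps, the remaining words lie in one cube. They make up a fraction of it that is at least
$$\tfrac12\,\delta^nq^{\gamma n-\gamma m-L(u+3\epsilon)n}\ \ge\ q^{(\gamma-uL-(3L+2)\epsilon)n}.$$
These words are good and share the value $f(a)_U$. Comparison with (11) gives
$$\gamma-uL+u\Delta\le(3L+5)\epsilon.$$
The left side equals $\gamma-u^2L$, contradicting (10). □

#### 3) Upper bound on $E$

Take the pair supplied by Lemma 4. Erase the side information at the positions counted by $g$, and erase the channel letters where the two codewords differ. At every other source position, choose a table consistent with both words.

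Given either word, this observation has probability at least $\theta^n2^{-\Lambda\Delta n}$, where $1/\theta$ is four times the number of tables. The decoder errs on it for at least one of the two words. Therefore
$$E\le\Lambda\Delta+\log(|\mathcal A|/\theta).\tag{12}$$
The last term does not depend on $\Lambda$.

#### 4) Lower bounds on $E_\parallel$ and $E_{\rm sep}$

From now on let $\gamma=L-1$. Fix $0<\xi<1$ and require $q^\xi\ge8$.

*Parallel coding.* Fix the sequence $c^n$. Give pairs $(d^n,x^n)$ the distance $D\,d_H(d^n,d'^n)+L\,d_H(x^n,x'^n)$. A ball of radius $\rho$ has at most $4^nq^\rho$ elements. For $\rho=(1-\xi)n$, greedy selection gives a code with distances greater than $\rho$ and size at least
$$4^{-n}q^{(D+L)n-\rho}\ge2^n|\mathcal A|^n.$$

Since $c^n$ is known, every unerased table reveals $d_i$. Give weight $D$ to a side-information erasure and weight $L$ to a channel erasure. Decoding succeeds unless the erased weight exceeds $\rho$, and this has probability at most $4^n2^{-\Lambda\rho}$. Hence
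$$E_\parallel\ge\Lambda(1-\xi)-2.\tag{13}$$

To impose the type constraint, add one uniformly random element of $\mathcal A^n$ to the first components of all codewords. The sequence $c^n$ is still common to all words, and distances are unchanged. For some shift, at least a fraction $(n+1)^{-|\mathcal A|}$ of the words have their first component in a given largest type class. That type is asymptotically uniform, and at least $|\mathcal A|^n$ words remain for large $n$.

*Separate coding.* Put $\rho'=(1-\xi)n/2$. Greedily color the words $d^n$ with at most $2^nq^{\rho'}$ colors, so that distinct words of the same color have $D\,d_H>\rho'$. The source encoder outputs $c^n$ and the color of $d^n$.

There is a channel code with $L\,d_H>\rho'$ and at least $2^{-n}q^{Ln-\rho'}$ words. This is at least the required number $2^nq^{\gamma n+\rho'}$. Each of the two decoding stages fails with probability at most $2^n2^{-\Lambda\rho'}$, so
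$$E_{\rm sep}\ge\tfrac12\Lambda(1-\xi)-1.\tag{14}$$

#### 5) Choice of parameters

Since $L-\sqrt{L(L-1)}\to\frac12$, we can choose $L$, $\Delta<1$ and $\xi$ so that
$$L-\sqrt{L(L-1)}<\Delta<\tfrac12(1+\eta)(1-\xi).$$
Choose $D$ and $q$ by Lemma 4, with $q^\xi\ge8$. For large $\Lambda$, (12)–(14) give both inequalities of the theorem and show that the exponents are positive.

They are finite because everything is erased with probability $2^{-(D+L)\Lambda n}$, and the decoder then errs with probability at least $\frac12$. ∎
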